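# Isotonic Hawkes Processes Revisited: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

An Isotonic-Hawkes process is a point process whose intensity is an unknown monotone function of a linear Hawkes intensity. The main theorem of Wang, Xie, Du and Song (2016) asserts that some iterate of their algorithm learns this intensity from $n$ events with squared error $O((W^2\log(Wn/\delta)/n)^{1/3})$. We show that the assertion is false for that algorithm: with an exponential kernel and a sigmoid link, every iterate has error at least $c/\log^6 n$ with probability tending to one. We then replace its objective by the classical least-squares contrast and prove the asserted rate, in the same model and for the same error. The corrected method needs no alternation, and its analysis consists of one deterministic inequality and one Chernoff bound.

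## 1. Introduction

Hawkes processes (Hawkes, 1971) describe events whose occurrence changes the rate of later events. Passing the linear intensity through a link function allows for saturation and inhibition (Brémaud & Massoulié, 1996). Wang et al. (2016) proposed to learn a monotone link together with the weights, by alternating an isotonic fit with a Perceptron-type update. Their Theorem 6 is the guarantee for this procedure. Its argument combines a potential function for the weights, a martingale Bernstein inequality, and a covering-number result of Kakade et al. (2011).

**We do not prove that theorem as printed, because it is false.** The algorithm fits cumulative event counts. With an exponential kernel, one fixed intensity function matches these counts almost perfectly, whatever the true link is.

The guarantee can be recovered by changing the objective, and it then has a short proof. The feature vector of the model has only one nonconstant coordinate, so the weights can be absorbed into the link. What remains is a monotone function of an observed scalar. Such a function is a combination of thresholds, so it suffices to control the noise on thresholds.

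Our contributions are as follows.

- We prove the asserted rate for a corrected estimator (Theorem 4). We assume neither stationarity, bounded features, nor a positive lower bound on the intensity. The estimator needs neither $W$ nor an upper bound on the intensity.
- When an upper bound on the intensity is known, the same proof gives the faster rate $\sqrt{\log(n/\delta)/n}$.
- We show that a correction is necessary: the original algorithm attains no polynomial rate, from any initialization (Theorem 6).

**Related work.** The analysis of Wang et al. follows that of the Isotron (Kalai & Sastry, 2009) and, most closely, Theorem 2 of Kakade et al. (2011). Those results concern independent samples and are unaffected by our counterexample. We know of no earlier correction or alternative proof of the Hawkes statement.

Our ingredients are classical. The least-squares contrast was used for Hawkes processes by Reynaud-Bouret & Schbath (2010) and Hansen et al. (2015), together with exponential martingale inequalities. Menon & Lee (2018) develop related losses, and Davis & Kresin (2026) give parametric guarantees for this contrast and other estimating equations. Boswell (1966) estimated a bounded Poisson intensity that is monotone in time. Comparing a minimizer with an approximation of the truth is the standard "basic inequality" method (van de Geer, 2000), and the decomposition into thresholds is also standard. Ordinary isotonic regression has rate $n^{-2/3}$ (Zhang, 2002), and we do not claim that our rates are optimal. The hazards of fitting accumulated data are known in econometrics (Granger & Newbold, 1974) and epidemiology (King et al., 2015).

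## 2. Preliminaries

**Isotonic Regression.** Given numbers $z_j$ and weights $\tau_j>0$, the Pool Adjacent Violators (PAV) algorithm minimizes $\sum_j\tau_j(y_j-z_j)^2$ over nondecreasing sequences $y$. Truncating its output to $[0,K]$ solves the problem with the added constraint $0\le y_j\le K$ (Robertson et al., 1988). We use this only for computation.

**Temporal Point Processes.** Let $0=t_0<t_1<t_2<\cdots$, and let $N(t)$ count the events $t_i\in(0,t]$. If $N$ has predictable intensity $\lambda$ and compensator $\Lambda(t)=\int_0^t\lambda(u)\,du$, then $M=N-\Lambda$ is a local martingale. We observe $n\ge2$ events, up to the almost surely finite time $T=t_n$.

For a predictable process $H$ with values in $\{0,1\}$, put $N_H=\int_0^TH\,dN$ and $\Lambda_H=\int_0^TH\lambda\,dt$. For every $\theta>-1$ and $x>0$,

$$
\mathbb P\big(N_H\log(1+\theta)-\theta\Lambda_H>x\big)\le e^{-x}. \tag{1}
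$$

Indeed, let $Z_t$ be $(1+\theta)^{N_H}e^{-\theta\Lambda_H}$ with both integrals stopped at $t\wedge T$. Up to time $T$ it satisfies $dZ_t=\theta Z_{t-}H_t\,dM(t)$, so it is a nonnegative local martingale starting at $1$ (see Brémaud, 1981, Chapter VI). Hence $\mathbb EZ_T\le1$, and Markov's inequality gives (1).

The counterexample also uses the time change theorem: if $\Lambda(\infty)=\infty$ almost surely, the increments $\Lambda(t_i)-\Lambda(t_{i-1})$ are independent exponential variables of mean one (Daley & Vere-Jones, 2008).

## 3. Isotonic Hawkes Processes

We recall the model and the original algorithm, and then give the correction.

### 3.1. Model Formulation

**Definition 1** (Wang et al., 2016). *Let $\kappa:[0,\infty)\to[0,\infty)$ be a known continuous nonincreasing kernel, and set*

$$
s(t)=\sum_{i\ge1:\,t_i<t}\kappa(t-t_i),\qquad x_t=(1,s(t))^\top .
$$

*An Isotonic-Hawkes process has intensity $\lambda(t)=g^*(w^*\cdot x_t)$. As in their main theorem, $g^*:\mathbb R\to[0,\infty)$ is nondecreasing and 1-Lipschitz, and $w^*=(\lambda_0,\alpha)^\top$ satisfies $\|w^*\|\le W$.*

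Put $f^*(s)=g^*(\lambda_0+\alpha s)$. Then $\lambda(t)=f^*(s(t))$, and $f^*$ is nonnegative, monotone and $W$-Lipschitz. Write $s_i=s(t_i)$, $x_i=x_{t_i}$ and $y_i^*=f^*(s_i)$. The error of an estimate is

$$
\varepsilon(\hat g,\hat w)=\frac1n\sum_{i=1}^n\big(\hat g(\hat w\cdot x_i)-y_i^*\big)^2 .
$$

### 3.2. Moment Matching Objective

Given weights $\hat w^k=(\hat\lambda_0^k,\hat\alpha^k)^\top$, Algorithm 3 of Wang et al. chooses $\hat g^k$ to minimize

$$
\sum_{i=1}^n\Big(i-\int_0^{t_i}g(\hat w^k\cdot x_t)\,dt\Big)^2 \tag{2}
$$

over nondecreasing step functions with one piece for each observed value $\hat w^k\cdot x_j$. This is their program (10)–(11). It then updates the weights and repeats.

When $\hat\alpha^k\ne0$ and the $s_j$ are distinct, the pieces correspond to intervals $I_1,\dots,I_n$ that partition $[0,\infty)$, with $s_j\in I_j$. Their coefficient $a_{ij}$ is the time that $s(t)$ spends in $I_j$ before $t_i$. Neither the endpoint convention nor the weight update will matter below.

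Their Theorem 6 asserts that, with probability at least $1-\delta$, some iteration $k<O((Wn/\log(Wn/\delta))^{1/3})$ satisfies

$$
\varepsilon(\hat g^k,\hat w^k)\le O\Big(\Big(\frac{W^2\log(Wn/\delta)}{n}\Big)^{1/3}\Big). \tag{3}
$$

They write the model hypothesis as $\mathbb E[N(t_i)\mid\mathcal H_{t_i}]=\int_0^{t_i}g^*(w^*\cdot x_t)\,dt$, where $\mathcal H_t$ is the history. Since their equation (6) presents this as a property of the model, we take it to mean that the integral is the compensator. Read literally it would say $\Lambda(t_i)=i$, an event of probability zero.

### 3.3. Least-Squares Objective

For $t\le T$ we have $0\le s(t)\le n\kappa(0)$. Cover this range by the bins

$$
A_j=[\,j/n,\,(j+1)/n),\qquad 0\le j<J:=\lfloor n^2\kappa(0)\rfloor+1 .
$$

For a cap $K>0$, let $\mathcal F_K$ consist of the functions that are constant on each bin, take values in $[0,K]$, and are either nondecreasing or nonincreasing. We replace (2) by

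$$
\hat f\in\operatorname*{argmin}_{f\in\mathcal F_K}Q(f),\qquad
Q(f)=\int_0^Tf(s(t))^2\,dt-2\sum_{i=1}^nf(s_i). \tag{4}
$$

### 3.4. Overall Algorithm

Let $\tau_j$ be the time that $s(t)$ spends in $A_j$ up to $T$, and let $\nu_j=\#\{i:s_i\in A_j\}$. Since $s(t)$ tends to $s_i$ from above as $t\uparrow t_i$, we have $\tau_j>0$ whenever $\nu_j>0$. Writing $f_j$ for the value of $f$ on $A_j$, we get

$$
Q(f)=\sum_{j:\,\tau_j>0}\tau_j\,(f_j-\nu_j/\tau_j)^2+\text{const}.
$$

The following procedure therefore solves (4).

**Algorithm 1**

1. Compute $\tau_j$ and $\nu_j$.
2. Run PAV on the ratios $\nu_j/\tau_j$ with weights $\tau_j>0$, once in each direction. Truncate both fits at $K$ and extend them monotonically to $\mathbb R$, keeping them in $[0,K]$ and constant on bins.
3. Let $\hat f$ be the fit with smaller $Q$. Set $\sigma=1$ if it is nondecreasing and $\sigma=-1$ otherwise.
4. Return $\hat w=(0,\sigma)^\top$ and the nondecreasing step function $\hat g(u)=\hat f(\sigma u)$.

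In particular, $\hat g(\hat w\cdot x_i)=\hat f(s_i)$.

## 4. Theoretical Guarantees

**Notations.** All integrals in this section run over $(0,T]$, and a function of $s$ inside an integral is evaluated at $s(t)$. Define the capped error and the noise on thresholds by

$$
\varepsilon_K=\frac1n\sum_{i=1}^n\big(\hat f(s_i)-\min(y_i^*,K)\big)^2,
\qquad
D=\max_{0\le j<J}\Big|\int\mathbb I[s(t)\ge j/n]\,dM\Big| .
$$

We always have $\varepsilon_K\le K^2$. For $\delta\in(0,1)$, put $L=\log(3J/\delta)>1$.

The first lemma bounds the error by the noise on every sample path.

**Lemma 2.** $\ \varepsilon_K\le 76K^2D/n+18KW/n$.

*Proof.* Put $\eta=W/n$. We may assume $\eta\le K$, since otherwise $\varepsilon_K\le K^2\le K\eta$. Let $f^\circ$ equal $\min(K,\inf_{A_j}f^*)$ on $A_j$. Then $f^\circ\in\mathcal F_K$, and $f^\circ$ is within $\eta$ of $\min(f^*,K)$. Set $h=\hat f-f^\circ$ and $b=f^*-f^\circ\ge0$. Substituting $dN=f^*dt+dM$ into $Q(\hat f)\le Q(f^\circ)$ gives

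$$
\int(h^2-2bh)\,dt\le2\int h\,dM. \tag{5}
$$

We also have the pointwise inequality

$$
f^*h^2\le4K(h^2-2bh)+8K\eta f^*. \tag{6}
$$

Where $f^\circ=K$, we have $-K\le h\le0$, so $f^*h^2=Kh^2+bh^2\le Kh^2-Kbh$, which implies (6). Where $f^\circ<K$, we have $b\le\min(\eta,f^*)$, so $b^2\le\eta f^*$ and $f^*\le2K$. Then (6) follows from $h^2\le2(h^2-2bh)+4b^2$, which is a rearrangement of $(h-2b)^2\ge0$.

Combining (5) and (6),

$$
\sum_{i=1}^nh(s_i)^2=\int f^*h^2\,dt+\int h^2\,dM\le\int(h^2+8Kh)\,dM+8K\eta\,\Lambda(T).
$$

Expand $\phi=h^2+8Kh$ in thresholds:

$$
\phi(s)=\phi_0\,\mathbb I[s\ge0]+\sum_{j=1}^{J-1}(\phi_j-\phi_{j-1})\,\mathbb I[s\ge j/n].
$$

Since $\hat f$ and $f^\circ$ are monotone with values in $[0,K]$, we have $|h_0|+\sum_j|h_j-h_{j-1}|\le3K$. The map $u\mapsto u^2+8Ku$ fixes $0$ and is $10K$-Lipschitz on $[-K,K]$. The coefficients of $\phi$ therefore have absolute sum at most $30K^2$, and $\int\phi\,dM\le30K^2D$.

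Finally, $\Lambda(T)=n-M(T)\le n+D$. Thus $\sum_ih(s_i)^2\le38K^2D+8K\eta n$, and

$$
\varepsilon_K\le\frac2n\sum_{i=1}^nh(s_i)^2+2\eta^2\le\frac{76K^2D}{n}+18K\eta.\qquad\blacksquare
$$

The second lemma bounds the noise. It needs no bound on the intensity, because the number of events is fixed.

**Lemma 3.** *If $L\le n/4$, then $D\le2\sqrt{nL}$ with probability at least $1-\delta$.*

*Proof.* Apply (1) with $H_t=\mathbb I[s(t)\ge j/n]$, $\theta=\pm\sqrt{L/n}$ and $x=L$. We have $N_H\le n$, and $\log(1+\theta)\ge\theta-\theta^2$ for $|\theta|\le1/2$. So, except with probability $e^{-L}$,

$$
\theta(N_H-\Lambda_H)\le L+\theta^2n=2L.
$$

Take a union bound over the $J$ thresholds and both signs. $\blacksquare$

The corrected theorem follows.

**Theorem 4.** *Let $N$ be as in Definition 1, and let $(\hat g,\hat w)$ be the output of Algorithm 1.*

*(a) For any fixed $K>0$, with probability at least $1-\delta$,*

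$$
\varepsilon_K\le152K^2\sqrt{L/n}+18KW/n .
$$

*The left side equals $\varepsilon(\hat g,\hat w)$ whenever $\max_iy_i^*\le K$.*

*(b) Take $K=(n/L)^{1/12}$ and put $m=\frac1n\sum_i(y_i^*)^6$. With probability at least $1-\delta$,*

$$
\varepsilon(\hat g,\hat w)\le\big(304+14W^{2/3}+2m\big)\,(L/n)^{1/3}.
$$

*Proof.* Part (a) follows from Lemmas 2 and 3 if $L\le n/4$, and from $\varepsilon_K\le K^2$ otherwise.

For (b), put $r=(L/n)^{1/3}=K^{-4}$, so that $K^2\sqrt{L/n}=r$. Use (a), the bound $\varepsilon_K\le K^2$, and $\min(u,v)\le u^{1/3}v^{2/3}$. Since $K^4\le n$ and $L\ge1$,

$$
\varepsilon_K\le152r+\min\Big(K^2,\frac{18KW}{n}\Big)\le152r+\Big(\frac{324K^4W^2}{n^2}\Big)^{1/3}\le(152+7W^{2/3})\,r .
$$

For $y\ge0$ we have $(y-K)_+^2\le y^6/K^4$. Hence $\varepsilon(\hat g,\hat w)\le2\varepsilon_K+2mr$. $\blacksquare$

To compare this with (3), take the norm bound to be $W\ge1$, and note that $L=O(\log(n/\delta))$ for a fixed kernel. Lemma 3 of Wang et al. assumes a constant bound on the intensities at the events, and its constants depend on that bound. Under this assumption $m=O(1)$, so part (b) gives (3) after a single iteration. None of the other side conditions in their lemmas is needed.

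## 5. Extensions

**Decreasing links.** The proof uses only that $f^*$ is nonnegative, monotone and $W$-Lipschitz. Theorem 4 therefore also holds for nonincreasing $g^*$, and the direction need not be known.

**General point processes.** The feature $s(t)$ may be any observed predictable process with values in a known interval $[0,R]$. With $J=\lfloor nR\rfloor+1$, Section 4 applies unchanged to any minimizer of (4).

We make no claim about the low-rank and multi-dimensional variants of Wang et al., for which they state no theorem.

## 6. A Counterexample for the Original Algorithm

**Setup.** Take

$$
\kappa(t)=e^{-t},\qquad g^*(u)=1+\tanh u,\qquad w^*=(0,1)^\top .
$$

Definition 1 holds with $W=1$, and $1\le\lambda(t)\le2$. The variables $E_i=\Lambda(t_i)-\Lambda(t_{i-1})$ are independent unit exponentials, and the gaps $\Delta_i=t_i-t_{i-1}$ satisfy $E_i/2\le\Delta_i\le E_i$. We have $s_1=0$ and $s_i=(1+s_{i-1})e^{-\Delta_i}$ for $i\ge2$. Each gap has a density given the past, so the $s_i$ are almost surely distinct.

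The failure comes from the identity

$$
\int_0^{t_i}s(t)\,dt=\sum_{j=1}^{i-1}\big(1-e^{-(t_i-t_j)}\big)=i-1-s_i. \tag{7}
$$

The wrong intensity $s(t)$ thus leaves residuals $1+s_i$ in (2), whereas the true intensity leaves residuals of order $\sqrt i$.

Below, "with high probability" means with probability tending to one as $n\to\infty$. Put $S=2\log n$ and $U=13\log n$.

**Lemma 5.** *With high probability, both of the following hold.*

*(i) $s(t)\le S$ for all $t\le T$.*

*(ii) Up to time $T$, the process $s(t)$ spends time at most $U$ in every interval that contains exactly one $s_i$.*

*Proof.* (i) Let $q=\lfloor\log n\rfloor$. If a time interval of length one contains more than $q$ of the first $n$ events, then some $q$ consecutive $E_i$ sum to at most $2$. This has probability at most $n2^q/q!\to0$. Otherwise $s(t)\le q\sum_{j\ge0}e^{-j}\le S$.

(ii) With high probability $\max_{i\le n}E_i\le2\log n$. Then $t_1\le2\log n$, and $n^{-2}\le s(t)\le n$ on $(t_1,T]$. This range lies between the extreme points of the grid $\{e^{j/n}:j\in\mathbb Z,\ |j|\le n^2\}$. Between events, $\log s(t)$ decreases at unit speed. The total time spent between two adjacent grid points is therefore at most $n\cdot(1/n)=1$.

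For each of the $O(n^4)$ closed intervals $A$ with endpoints in the grid, apply (1) with $H_t=\mathbb I[s(t)\in A]$, $\theta=-1/2$ and $x=5\log n$. With high probability, all of them satisfy

$$
\Lambda_H\le2N_H\log2+10\log n .
$$

Since $\lambda\ge1$, this also bounds the time spent in $A$.

Now let $I$ be an interval containing exactly one $s_i$. Within the range of the grid, $I$ is covered by at most one such interval $A\subseteq I$ and two grid gaps. The time spent in $I$ is thus at most $t_1+2+2\log2+10\log n$, which is at most $U$ for large $n$. $\blacksquare$

**Theorem 6.** *For this process there is a constant $c>0$ such that, with high probability, every weight vector $\hat w$ and every corresponding minimizer $\hat g$ of (2) satisfy*

$$
\varepsilon(\hat g,\hat w)\ge c/\log^6n .
$$

*Consequently, for any fixed $\delta\in(0,1)$, the guarantee (3) fails for Algorithm 3 of Wang et al., regardless of the initialization and the number of iterations.*

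*Proof.* We work on the event of Lemma 5 and on two further events specified below. None of them depends on $\hat w$. Write $\hat w=(\hat\lambda_0,\hat\alpha)^\top$, $f(s)=\hat g(\hat\lambda_0+\hat\alpha s)$ and $\varepsilon=\varepsilon(\hat g,\hat w)$.

*Case 1: $\hat\alpha\le0$.* Here $f$ is nonincreasing. For $2\le i\le n$ we have $1\le1+s_{i-1}\le S$, because $1+s_{i-1}$ is the right limit of $s(t)$ at $t_{i-1}$. Hence

$$
E_i\ge2\log(2S)\ \Rightarrow\ s_i\le\tfrac12,
\qquad
E_i\le\log\tfrac43\ \Rightarrow\ s_i\ge\tfrac34 .
$$

These conditions on $E_i$ have probabilities $1/(4S^2)$ and $1/4$. By Chebyshev's inequality, with high probability each holds for at least $n/(8S^2)$ indices. We can therefore form that many disjoint pairs $(i,j)$ with $s_i\le1/2$ and $s_j\ge3/4$. For each pair,

$$
\big(f(s_i)-y_i^*\big)-\big(f(s_j)-y_j^*\big)\ge\gamma:=\tanh\tfrac34-\tanh\tfrac12>0 .
$$

Each pair contributes at least $\gamma^2/2$ to $n\varepsilon$, so $\varepsilon\ge\gamma^2/(16S^2)$.

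*Case 2: $\hat\alpha>0$.* Here $f$ minimizes (2) among nondecreasing functions that are constant on the intervals $I_j$ of Section 3.2. One competitor is the function $\tilde f$ equal to $s_j$ on $I_j$. By Lemma 5,

$$
\int_0^T|\tilde f(s(t))-s(t)|\,dt\le U\sum_{j=1}^n\operatorname{length}(I_j\cap[0,S])=US .
$$

By (7), every residual of $\tilde f$ has absolute value at most $\rho:=1+S+US=O(\log^2n)$. The residuals $R_i=i-\int_0^{t_i}f(s(t))\,dt$ of the minimizer therefore satisfy $\sum_iR_i^2\le n\rho^2$, and so $\sum_i|R_i|\le n\rho$.

We compare these residuals with the noise on blocks of $\ell=\lceil64\rho^2\rceil$ events. For $1\le i\le n-\ell$, put

$$
X_i:=\ell-\sum_{j=i+1}^{i+\ell}E_j=R_{i+\ell}-R_i+\int_{t_i}^{t_{i+\ell}}(f-f^*)(s(t))\,dt .
$$

Each gap between events lies in at most $\ell$ blocks, so

$$
\sum_i|X_i|\le2n\rho+\ell\int_0^T|f-f^*|(s(t))\,dt. \tag{8}
$$

Since $\mathbb EX_i^2=\ell$, the central limit theorem and uniform integrability give $\mathbb E|X_i|/\sqrt\ell\to\sqrt{2/\pi}>1/2$. The variables $X_i$ and $X_j$ are independent when $|i-j|\ge\ell$, so $\operatorname{Var}(\sum_i|X_i|)\le2n\ell^2$. As $\ell=o(n)$, Chebyshev's inequality shows that $\sum_i|X_i|\ge n\sqrt\ell/2$ with high probability. Since $2\rho\le\sqrt\ell/4$, inequality (8) then yields

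$$
\int_0^T|f-f^*|(s(t))\,dt\ge\frac{n}{4\sqrt\ell}.
$$

On $I_j$, the function $|f-f^*|$ is at most $|f(s_j)-y_j^*|$ plus the oscillation of $f^*$ on $I_j$. These oscillations sum to at most $1$. By Lemma 5(ii) and the Cauchy–Schwarz inequality,

$$
\int_0^T|f-f^*|(s(t))\,dt\le U\big(n\sqrt\varepsilon+1\big).
$$

Thus $\sqrt\varepsilon\ge1/(4U\sqrt\ell)-1/n$. Since $U\sqrt\ell=O(\log^3n)$, the theorem follows. $\blacksquare$

**Where the published argument fails.** The proof sketch of Wang et al. treats the average noise $\frac1n\sum_i|M(t_i)|$ as dominated by a term of order $(\log n/n)^{1/3}$. The bound in their Lemma 4 does not decay with $n$, and by the time change theorem this average has expectation of order $\sqrt n$.

Adding the side conditions of their Lemma 3 to the theorem would not give a useful guarantee. The condition $\|x_i\|\le1$ forces every $s_i$ to vanish. The condition $\sum_ja_{ij}\le\sqrt C$ says that $t_n\le\sqrt C$. If the intensity is bounded by $B$, this event has probability at most $B\sqrt C/n$ by Markov's inequality, which tends to zero for fixed $B$ and $C$.

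Our counterexample concerns the algorithm as printed, with its quadratic program solved to optimality. We have not examined the implementation behind their experiments.

## 7. Conclusion

The convergence theorem of Wang et al. (2016) fails for their algorithm, because matching cumulative counts can favor a wrong intensity over the true one. Their conclusion that the intensity can be learned at the stated rate is nevertheless correct. Two PAV fits of the least-squares contrast attain that rate, and the proof needs no potential function, no analysis of iterates and no covering numbers for function classes.

## References

Boswell, M. T. Estimating and testing trend in a stochastic process of Poisson type. *Annals of Mathematical Statistics*, 37(6):1564–1573, 1966.

Brémaud, P. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

Brémaud, P. and Massoulié, L. Stability of nonlinear Hawkes processes. *Annals of Probability*, 24(3):1563–1588, 1996.

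Daley, D. J. and Vere-Jones, D. *An Introduction to the Theory of Point Processes*, volume II. Springer, 2nd edition, 2008.

Davis, L. and Kresin, C. Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730, 2026.

Granger, C. W. J. and Newbold, P. Spurious regressions in econometrics. *Journal of Econometrics*, 2:111–120, 1974.

Hansen, N. R., Reynaud-Bouret, P., and Rivoirard, V. Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli*, 21(1):83–143, 2015.

Hawkes, A. G. Spectra of some self-exciting and mutually exciting point processes. *Biometrika*, 58(1):83–90, 1971.

Kakade, S. M., Kalai, A. T., Kanade, V., and Shamir, O. Efficient learning of generalized linear and single index models with isotonic regression. In *NIPS*, 2011. arXiv:1104.2018.

Kalai, A. T. and Sastry, R. The Isotron algorithm: High-dimensional isotonic regression. In *COLT*, 2009.

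King, A. A., Domenech de Cellès, M., Magpantay, F. M. G., and Rohani, P. Avoidable errors in the modelling of outbreaks of emerging pathogens, with special reference to Ebola. *Proceedings of the Royal Society B*, 282(1806):20150347, 2015.

Menon, A. K. and Lee, Y. Proper loss functions for nonlinear Hawkes processes. In *AAAI*, 2018.

Reynaud-Bouret, P. and Schbath, S. Adaptive estimation for Hawkes processes; application to genome analysis. *Annals of Statistics*, 38(5):2781–2822, 2010.

Robertson, T., Wright, F. T., and Dykstra, R. L. *Order Restricted Statistical Inference*. Wiley, 1988.

van de Geer, S. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

Wang, Y., Xie, B., Du, N., and Song, L. Isotonic Hawkes processes. In *ICML*, PMLR 48:2226–2234, 2016.

Zhang, C.-H. Risk bounds in isotonic regression. *Annals of Statistics*, 30(2):528–555, 2002.
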